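# Reverse isoperimetry sets the large-rank capacity of LoRA-only episodic memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank adapter with no pretrained bias stores an episode by making each of its events a vertex of an $R$-dimensional projection of the vocabulary. The existing theory of this model places these vertices on a sphere. We ask whether the sphere is the best shape, and prove that at large rank it is not. Consider $N$ feature neurons, a Gaussian readout onto $M$ tokens, $P$ distinct targets and trained latent directions, and let $L=\log(M/NR)$. If the thermodynamic limit is followed by $R\to\infty$ with $1\le L=o(R)$, the storage capacity is
$$P/N=(1+o(1))\,R\,\min\Big\{1,\frac{\log(R/L)}{4L}\Big\}.$$
The parameter-counting bound $P=NR$ is thus asymptotically attained until the vocabulary is $R^{1/4}$ times as large as the episode. Spherical solutions reach only $P/N=O(R/L)$ when $2\log\log R\le L=o(R)$, and so fall short by an unbounded factor. The constant $1/4$ is the Ball–Nazarov exponent for the largest Gaussian surface area of a convex set, and the capacity is attained on a slightly rounded random polytope. The results are rigorous. They concern the existence of solutions with some positive margin, and do not provide a learning algorithm.

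## I. Introduction

The capacity of a memory depends on the geometry that its representations are allowed to take. In the perceptron, the task fixes this geometry: every pattern must fall in a given half-space [1]. Winner-take-all retrieval with a learned cue leaves more freedom. An event can be recalled whenever its representation is an extreme point among those of all possible events. The stored events must lie on the boundary of a convex body, but the network may choose the body.

Stepanyants, Pan, Lee and Sompolinsky [2] recently introduced a model of this kind for episodic memory in language models fine-tuned by low-rank adaptation (LoRA) [3]. In the version without pretrained connectivity, they reduce the storage constraints to the condition that targets lie on the unit sphere and distractors inside it. The reduction assumes that the sphere is densely covered, as it is in their low-rank simulations. They solve the reduced problem with one step of replica symmetry breaking. Its capacity is $R$ associations per feature neuron at small vocabularies and declines as the vocabulary grows.

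Related capacity problems have been treated rigorously. Full-rank linear associative memories with fixed cues store half a nat per weight [4,5]. Montanari and Zhou [6] gave outer and inner bounds on the distributions obtainable by projecting a Gaussian point cloud. Their information-dimension bound shows that at most about $NR$ points can be projected onto a fixed smooth hypersurface. Their inner bounds concern discretized distributions or distributions with a density, and do not place points exactly in convex position. In the negative perceptron, the precision of continuous weights raises the capacity by a logarithmic factor [7]. In none of these problems is the convex body itself optimized.

This paper addresses two questions. Which convex body stores the longest episode? How large can the vocabulary become before it costs any capacity?

We answer both to leading order at large rank. A good body needs a large boundary to hold the targets and a small complement to avoid excluding distractors. This is a reverse isoperimetric problem. A ball in $\mathbb R^R$ has Gaussian surface area $O(1)$. Ball [8] proved that no convex set exceeds $4R^{1/4}$, and Nazarov [9] showed that random polytopes attain this order (see also [10,11]). We show that an adapter can realize such a body and that no other shape does asymptotically better. Sections II–IV state and explain the results. The proofs are in the appendices.

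## II. The model

We use the LoRA-only model of [2] with trained latent directions. The readout vectors $a_1,\dots,a_M\in\mathbb R^N$, which form the rows of $A$, are independent standard Gaussian vectors. Their scale plays no role. Tokens $1,\dots,P$ are targets and the rest are distractors. An adapter $U\in\mathbb R^{N\times R}$ defines the functional connections $h_n=U^\top a_n$. The episode is *storable* if there exist $U$ and unit vectors $\hat x_\mu\in\mathbb R^R$ such that
$$\hat x_\mu\cdot(h_\mu-h_n)>0\qquad\text{for all }\mu\le P,\ n\ne\mu. \tag{1}$$
As in [2], the input matrix of the adapter is assumed able to realize any latent directions.

In the thermodynamic limit, $N\to\infty$ with $P=\lfloor\alpha N\rfloor$, $M=\lfloor\beta N\rfloor$ and $R$ fixed. The capacity $\alpha_c(R,\beta)$ is the supremum of the loads $\alpha\le\beta$ for which the lower limit of the probability of (1) is at least $1/2$. The *spherical capacity* $\alpha_{\rm sph}$ is defined in the same way from the reduced constraints of [2],
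$$|h_\mu|=1\quad(\mu\le P),\qquad |h_n|\le1\quad(n>P). \tag{2}$$
Throughout, logarithms are natural and
$$L=\log\frac{\beta}{R},\qquad \Lambda=\frac14\log\frac RL,\qquad \alpha_*=R\min\Big\{1,\frac\Lambda L\Big\}. \tag{3}$$

## III. Storage capacity

**Theorem 1.** *Let $\beta=\beta(R)$ satisfy $1\le L=o(R)$, and fix $\eta\in(0,1)$. For every sufficiently large $R$, the following hold as $N\to\infty$.*

*(a) If $\alpha\le(1-\eta)\alpha_*$, the episode is storable with probability at least $1-R^{-2}-o(1)$.*

*(b) If $(1+\eta)\alpha_*\le\alpha\le\beta$, the probability that it is storable tends to zero.*

*In particular, $\alpha_c/\alpha_*\to1$ as $R\to\infty$.*

**Theorem 2.** *There is an absolute constant $C$ such that $\alpha_{\rm sph}\le CR/L$ whenever $R$ is sufficiently large and $2\log\log R\le L\le R$.*

Where both theorems apply, $\alpha_c/\alpha_{\rm sph}$ is at least a constant times $\min\{L,\Lambda\}$, which diverges. The storage constraints (1) therefore do not force the spherical geometry (2).

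*Polynomial vocabularies.* For $\beta=R^{1+a}$ with $a>0$ fixed, the theorems give
$$\frac{\alpha_c}{R}\to\min\Big\{1,\frac1{4a}\Big\},\qquad \frac{\alpha_{\rm sph}}R\to0. \tag{4}$$
There is a transition at $a=1/4$. Below it, the vocabulary costs nothing to leading order. Above it, the capacity remains a finite fraction of the counting bound.

*The role of surface area.* The replica calculation of [2] already hints at this result. In Appendix C of that paper, the extent of the branch $\alpha=R$ is governed by a function $g_0(q_1)$. This function can be rewritten as
$$g_0=-R\log\big(\sqrt{2\pi}\,\mathrm{Per}(K)\big)-(\beta-R)\log\gamma(K),$$
where $K$ is the ball of radius $q_1^{-1/2}$, $\gamma$ is the standard Gaussian measure, and $\mathrm{Per}$ is Gaussian surface area. In this form it makes sense for any convex body, and it suggests looking for one with more surface area at the same volume.

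*The optimal geometry.* We prove Theorem 1(a) using the body
$$K=\Big\{h:\ |w_i\cdot h|+\frac{|h|^2}{R}\le\tau+1\ \text{ for } i=1,\dots,k\Big\}, \tag{5}$$
where the $w_i$ are independent $\mathcal N(0,I/R)$ vectors and
$$\tau^2=\frac{\sqrt{RL}}{\Lambda},\qquad k=\Big\lfloor\tau\exp\Big(\frac{\tau^2}2-L-\frac L{\sqrt\Lambda}\Big)\Big\rfloor. \tag{6}$$
Without the quadratic term, this is a version of Nazarov's polytope. The quadratic term bends each facet slightly, so that targets on the same facet can be retrieved separately. The number of facets does not depend on $N$, and each latent direction lies within an angle $O(R^{-1/2})$ of one of the vectors $\pm w_i$.

The following heuristic explains the value of $\alpha_*$. The distractors force the complement of $K$ to have Gaussian measure about $e^{-L}$, so moving a target to the boundary costs about $L$ nats. A point on a facet at distance $\tau$ loses its association with that facet once $U$ is randomly rotated by an angle of order $\sqrt L/\tau$. The facets act independently only up to $\tau\approx(RL)^{1/4}$, beyond which fluctuations of $|h|$ dominate and the body behaves like a ball. At best, then, $U$ is resolved to relative precision $(L/R)^{1/4}=e^{-\Lambda}$, and each entry supplies $\Lambda$ nats. Equating $PL$ with $NR\Lambda$ gives the second branch of (3).

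## IV. Efficiency

Specifying which $P$ tokens are targets takes $\log\binom MP$ nats. For $\frac14\log R\le L=o(R)$, Theorem 1 shows that at capacity
$$\lim_{N\to\infty}\frac{1}{NR}\log\binom MP=\frac{1+o(1)}4\log\frac RL. \tag{7}$$
This information per entry of $U$ grows without bound. For spherical solutions it is $O(1)$ by Theorem 2, as it is for the linear memories of [4,5].

The saving is in the number of feature neurons that an episode requires. The input matrix still uses $R$ parameters per association, so the bound of $1/R$ associations per trainable parameter found in [2] is unchanged.

## V. Discussion

The shape of the stored representation is a degree of freedom in winner-take-all memory, and at large rank it affects the capacity at leading order. The latent code of the optimal construction is clustered: a coarse direction selects a facet, and a small correction selects a target on it.

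These results do not contradict the low-rank simulations of [2]. Nor do they contradict its formula $\alpha\approx R/(2\log\beta)$, which concerns $\beta\to\infty$ at fixed rank. We have not estimated the rank at which the sphere first becomes suboptimal, and our error terms decay slowly. The crossover regime $L\propto R$ and the effect of pretrained biases remain open.

As in any LoRA-only solution, the margin vanishes when $N\to\infty$. We also do not know whether an efficient algorithm can find the faceted solutions. In the negative perceptron, the analogous logarithmic factor separates the existence threshold from the threshold of a linear programming algorithm [7], and a similar gap may occur here.

## Appendix A: Upper bounds on the capacity

Let $\gamma_s=\mathcal N(0,sI_R)$, let $z,z'$ be independent standard Gaussian vectors in $\mathbb R^R$, and let $\Phi$ be the normal distribution function. Matrix norms are operator norms unless marked $F$. For the relative entropy $D$ we use the Donsker–Varadhan formula, $D(\lambda\|\lambda')=\sup_\psi\{\int\psi\,d\lambda-\log\int e^\psi d\lambda'\}$, and its consequence
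$$D(\lambda\|\lambda')\ge\lambda(S)\log\frac1{\lambda'(S)}-\log2. \tag{A1}$$

We may take $U^\top U=I$, since an $R\times R$ right factor of $U$ can be absorbed into the latents. In these coordinates, (2) becomes $h_n^\top Bh_n\le b$ with equality at the targets, for some $B\succeq0$ with $\|B\|_F=1$.

### 1. An entropy bound

The following lemma is a relative of the outer bound of [6]. We obtain the required constant by the Gaussian perturbation method of PAC-Bayesian theory [12].

**Lemma 3.** *Fix $R,\alpha,\beta$, and suppose that the probability of (1) does not tend to zero. Then there are a closed convex set $K$ and probability measures $\nu$ on $K$ and $\nu_T$ on $\partial K$ such that, for all $\varepsilon>0$,*
$$\max\big\{\alpha D(\nu_T*\gamma_{\varepsilon^2}\|\gamma_{1+\varepsilon^2}),\ \beta D(\nu*\gamma_{\varepsilon^2}\|\gamma_{1+\varepsilon^2})\big\}\le\frac R2\log(1+\varepsilon^{-2}). \tag{A2}$$
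*If instead the probability of (2) does not tend to zero, the bound for $\nu$ holds with $K=\{h^\top Bh\le b\}$, where $B\succeq0$, $\|B\|_F=1$ and $b\le(1+\alpha^{-1/2})^2\operatorname{tr}B$.*

*Proof.* Fix $\varepsilon$ and a continuous, compactly supported function $\psi$. Let $\mathcal I$ be either the target set or the whole vocabulary.

Let $\pi$ be the law of an $N\times R$ matrix $W$ with independent $\mathcal N(0,(1+\varepsilon^2)/N)$ entries. Let $\pi_U$ be the law of $U$ plus independent $\mathcal N(0,\varepsilon^2/N)$ entries. Direct calculation gives $D(\pi_U\|\pi)=\frac{NR}2\log(1+\varepsilon^{-2})$. Define
$$X(W)=\mathbf 1\big\{\|W^\top W-(1+\varepsilon^2)I\|\le N^{-1/4}\big\}\sum_{n\in\mathcal I}\Big[\psi(W^\top a_n)-\log\!\int e^\psi d\gamma_{1+\varepsilon^2}\Big].$$
Uniformly in $W$, we have $\mathbb E_Ae^{X(W)}\le e^{o(N)}$. By Markov's inequality, $\int e^Xd\pi\le e^{o(N)}$ with probability tending to one. On this event, $\int X\,d\pi_U\le D(\pi_U\|\pi)+o(N)$ for all orthonormal $U$ simultaneously.

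Under $\pi_U$, the indicator equals one with probability $1-o(1)$, uniformly in $U$, and $W^\top a_n\sim\mathcal N(h_n,\varepsilon^2|a_n|^2I/N)$. Also $\max_n\big||a_n|^2/N-1\big|\to0$ in probability. Hence, with probability tending to one, every orthonormal $U$ satisfies
$$\sum_{n\in\mathcal I}\Big[\mathbb E\,\psi(h_n+\varepsilon z)-\log\!\int e^\psi d\gamma_{1+\varepsilon^2}\Big]\le\frac{NR}2\log(1+\varepsilon^{-2})+o(N). \tag{A3}$$
With probability tending to one, the submatrix of $A$ with rows in $\mathcal I$ also has norm at most $\sqrt{|\mathcal I|}+\sqrt N+o(\sqrt N)$.

By a diagonal argument, choose a sequence of storable realizations, with solutions, along which these bounds eventually hold for each rational $\varepsilon$ and each $\psi$ in a countable dense family. The norm bounds make the empirical measures of the target connections and of all connections tight. Let $\nu_T$ and $\nu$ be their limits along a subsequence. Then (A3) gives (A2) for rational $\varepsilon$, and lower semicontinuity of $D$ extends it to all $\varepsilon$.

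Let $K$ be the closed convex hull of the support of $\nu$. A point $h$ in the support of $\nu_T$ belongs to $K$, since $\alpha\nu_T\le\beta\nu$. It is also a limit of target connections whose latent directions converge, along a subsequence, to a unit vector $x$. By (1), $K\subset\{y:x\cdot y\le x\cdot h\}$. Thus $h\in\partial K$.

In the spherical case, $Pb=\sum_\mu h_\mu^\top Bh_\mu\le(\sqrt P+\sqrt N+o(\sqrt N))^2\operatorname{tr}B$, and we pass to a limit of $(B,b)$ as well. ∎

### 2. The constraint from the distractors

Assume $L\le R$. Set $\varepsilon_0=R^{-2}$ and $K_+=\{h:\operatorname{dist}(h,K)\le1/R\}$, and let $v=\gamma_{1+\varepsilon_0^2}(K_+^c)$. The measure $\nu*\gamma_{\varepsilon_0^2}$ gives $K_+^c$ mass at most $\Pr(|z|>R)\le e^{-R^2/4}$. Taking $\psi=-\mathbf 1_{K_+^c}$ shows that its relative entropy in (A2) is at least $v/2-e^{-R^2/4}$. Therefore, for large $R$,
$$v\le5e^{-L}\log R. \tag{A4}$$

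### 3. Proof of Theorem 1(b)

Suppose that the probability of (1) does not tend to zero, and apply Lemma 3.

*The counting bound.* This step follows the information-dimension argument of [6]. Let $S$ be the $t\varepsilon$-neighborhood of $\partial K$. Ball's bound, applied to the parallel bodies of $K$, gives $\gamma_{1+\varepsilon^2}(S)\le8R^{1/4}t\varepsilon$. On the other hand, $(\nu_T*\gamma_{\varepsilon^2})(S)\ge\Pr(|z|\le t)$. Insert these into (A1) and (A2), and let $\varepsilon\to0$ and then $t\to\infty$. This yields $\alpha\le R$.

If $L\le\frac14\log R$, then $\alpha_*=(1-o(1))R$ and we are done. Assume now that $L\ge\frac14\log R$. Then $\alpha_*=R\Lambda/L$, and (A4) gives $v\le e^{-L+o(L)}$.

*Dilation.* Put $\varepsilon^2=\sqrt{L/R}/\Lambda$ and $1+u=(1+2\varepsilon^2)/(1+\varepsilon_0^2)$. The density of $\gamma_{1+2\varepsilon^2}$ relative to $\gamma_{1+\varepsilon_0^2}$ has $\Lambda$-norm
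$$\big[(1+u)^{\Lambda-1}(1-(\Lambda-1)u)\big]^{-R/(2\Lambda)}=e^{O(R\Lambda u^2)}=e^{O(L/\Lambda)}.$$
By Hölder's inequality,
$$\gamma_{1+2\varepsilon^2}(K_+^c)\le v^{1-1/\Lambda}e^{O(L/\Lambda)}\le e^{-L+o(L)}. \tag{A5}$$

*Detecting the targets.* Let $t=L^{1/4}$, and now define
$$S=\{y:\Pr(y+\varepsilon z\notin K_+)\ge\Phi(-t-1)\}.$$
Markov's inequality and (A5) give $\gamma_{1+\varepsilon^2}(S)\le e^{-L+o(L)}$.

Take $h\in\partial K$ with an outer unit normal $x$. Since $1/R\le\varepsilon$, the set $K_+$ lies in $\{y:x\cdot(y-h)\le\varepsilon\}$. Hence $h+\varepsilon z'\in S$ whenever $x\cdot z'\ge-t$. It follows that $(\nu_T*\gamma_{\varepsilon^2})(S)\ge\Phi(t)=1-o(1)$. Equations (A1) and (A2) now give
$$(1-o(1))\,\alpha L\le\frac R2\log(1+\Lambda e^{2\Lambda})=(1+o(1))R\Lambda.\qquad∎$$

### 4. Proof of Theorem 2

Use the spherical case of Lemma 3. We may assume $\alpha\ge1$. Since $\operatorname{tr}B\le\sqrt R$, we have $b\le\operatorname{tr}B+3\sqrt{R/\alpha}\le4\sqrt R$. Thus, for large $R$,
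$$K_+\subset\{h^\top Bh\le\operatorname{tr}B+\theta\},\qquad\theta=1+3\sqrt{R/\alpha}.$$
Let $\lambda=\mathcal N\big(0,(1+\varepsilon_0^2)(I+\theta B)\big)$. Then $D(\lambda\|\gamma_{1+\varepsilon_0^2})\le\theta^2/4$, and the mean of $h^\top Bh$ under $\lambda$ is at least $\operatorname{tr}B+\theta$.

A nonzero centered Gaussian quadratic form $X$ satisfies $\mathbb EX^4\le15(\mathbb EX^2)^2$, and hence $\Pr(X>0)\ge(\mathbb EX^2)^2/(4\mathbb EX^4)\ge1/60$. So $\lambda(K_+^c)\ge1/60$. By (A1) and (A4),
$$\frac{L-\log(5\log R)}{60}\le\frac{\theta^2}4+\log2.$$
For $L\ge2\log\log R$ and large $R$, this implies $\alpha\le CR/L$. ∎

## Appendix B: Correlations on the random body

In Appendices B and C we fix $\eta$ and assume $\frac14\log R\le L=o(R)$. Constants may depend on $\eta$. For large $R$,
$$\Lambda\le L,\qquad R\le e^{4L},\qquad L=o(\tau^2),\qquad R^{1/3}\le\tau^2=o(R).$$

For an $R\times R$ matrix $Q$ with $\|Q\|<1$, let $(Z,Z')$ be jointly Gaussian standard vectors with $\mathbb EZZ'^\top=Q$. Let $\Gamma_Q$ be their density relative to $\gamma\otimes\gamma$. For a compactly supported measure $\nu=f\gamma$, define
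$$\rho(Q)=\iint\Gamma_Q\,d\nu\,d\nu=\mathbb Ef(Z)f(Z').$$
We keep the last notation when $f$ contains a surface measure $\delta(F)\,dh=d\mathcal H^{R-1}/|\nabla F|$ on $\{F=0\}$.

Let $m=\lceil\eta R/4\rceil$, and let $\sigma^2=\sigma(Q)^2$ be the $m$th largest eigenvalue of $I-QQ^\top$. Set
$$\sigma_*=\Lambda\sqrt L/\tau=\Lambda^{3/2}e^{-\Lambda},\qquad\sigma_0=e^{-60L/\eta}.$$

**Proposition 4.** *For large $R$, there are a body $K$ of the form (5) and symmetric, nonatomic probability measures $\nu_T$ on $\partial K$ and $\nu_D$ on its interior whose correlations satisfy the following. For every $Q\succeq0$ with $\|Q\|<1$:*

*(i) if $\sigma\ge\sigma_*$, then $\rho_T(Q),\rho_D(Q)\le1+e^{-30L}$;*

*(ii) if $\sigma_0\le\sigma<\sigma_*$, then $\rho_T(Q)\le e^{L+o(L)}\sigma_*/\sigma$, uniformly in $Q$;*

*(iii) in all cases, $\rho_T(Q)\le e^{14L}/\sigma$ and $\rho_D(Q)\le1+e^{-L}$.*

We construct unnormalized measures, bound their correlations on average over the $w_i$, and then show that one choice of the $w_i$ works for all $Q$.

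### 1. The measures

Write $F_i(h)=|w_i\cdot h|+|h|^2/R-1-\tau$ and $F=\max_iF_i$, so that $K=\{F\le0\}$. We use two cutoffs, each interpolated linearly between the stated values:

- $\chi(u)=1$ for $u\le-1/\tau$, and $\chi(u)=0$ for $u\ge0$.
- $\omega(h)=1$ when $\big||h|^2/R-1\big|\le20\sqrt{L/R}$, and $\omega(h)=0$ when this deviation is at least $21\sqrt{L/R}$.

The standard bound $\Pr(||z|^2/R-1|>u)\le2e^{-Ru^2/8}$, valid for $0<u<1$, gives $\int\omega\,d\gamma\ge1-2e^{-50L}$.

For fixed $h$, let $d(h)$ be the density of $F_1(h)$ at zero, and let $p(h)=1-\mathbb E\chi(F_1(h))$. Both depend only on $|h|$. The variable $w_1\cdot h$ is Gaussian with variance $|h|^2/R$. On the support of $\omega$, the levels $F_1=0$ and $F_1=-1/\tau$ correspond to standardized thresholds $t$ with $t^2=\tau^2+O(L/\Lambda)$. Consequently,
$$d=e^{-\tau^2/2+O(L/\Lambda)},\qquad p\le\tau^{-1}e^{-\tau^2/2+O(L/\Lambda)},\qquad kd=\tau e^{-L+o(L)},\qquad kp=o(e^{-L}). \tag{B1}$$

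Define $\nu_T=f_T\gamma$ and $\nu_D=f_D\gamma$ by
$$f_T=\frac{\omega\sum_i\delta(F_i)\prod_{j\ne i}\chi(F_j)}{kd\,(1-p)^{k-1}},\qquad f_D=\frac{\omega\prod_j\chi(F_j)}{(1-p)^k}.$$
These measures are symmetric and nonatomic, and are carried by $\partial K$ and the interior of $K$ respectively. By Fubini's theorem and the coarea formula, each has average $\omega\gamma$ over the $w_i$. By (B1),
$$f_T\le e^{2L}\delta(F),\qquad f_D\le1+o(e^{-L}). \tag{B2}$$

### 2. Bounds that hold for every realization

Let $E$ be a three-dimensional subspace. Since $\partial K$ lies in finitely many spheres, $\nabla_EF\ne0$ almost everywhere on it, and $\delta(F)$ disintegrates over the translates of $E$.

On a translate meeting the interior of $K$, take polar coordinates $(r,\vartheta)$ about the minimizer of $F$. There $\delta(F)\,du=r^2d\vartheta/\partial_rF$. Strong convexity gives $|\nabla_EF|\ge\partial_rF\ge2r/R$. Also $r\le2R$, since $K$ lies in the ball of radius $R$. Hence, on each translate,
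$$\int\delta(F)\,du\le4\pi R^2,\qquad\int\frac{\delta(F)}{|\nabla_EF|}\,du\le\pi R^2. \tag{B3}$$

Let $Y$ be a nondegenerate Gaussian vector with any mean and with covariance at least $\sigma^2\Pi_E$, where $\Pi_E$ projects onto $E$. Splitting off an independent $\mathcal N(0,\sigma^2\Pi_E)$ component gives
$$\mathbb E\,\delta(F(Y))\le\frac{R^2}{\sigma^3},\qquad\mathbb E\big[\delta(F(Y))\mathbf 1\{|\nabla_EF(Y)|\ge g\}\big]\le\frac C{g\sigma}. \tag{B4}$$
The first bound uses (B3). The second uses Ball's bound in dimension three.

For $Q\succeq0$, let $E$ be spanned by the top three eigenvectors of $I-Q^2$. Then (B4) applies to the law of $Z'$ given $Z$. The pair is exchangeable, so at the cost of a factor of two we may restrict to $|\nabla_EF(Z')|\ge|\nabla_EF(Z)|$. By (B2)–(B4),
$$\rho_T(Q)\le\frac{2Ce^{4L}}\sigma\,\mathbb E\frac{\delta(F(Z))}{|\nabla_EF(Z)|}\le\frac{e^{13L}}\sigma. \tag{B5}$$

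### 3. The average over facets

Take nonparallel $h,h'$ in the support of $\omega$. Let $s$ be the sine of the angle between them, and let $r=\sqrt{1-s^2}$. Primes denote evaluation at $h'$. Let $d_2$ be the joint density of $(F_1,F_1')$ at $(0,0)$, and let $p_2=\mathbb E(1-\chi(F_1))(1-\chi(F_1'))$. Then
$$d_2\le s^{-1}e^{-\tau^2/(1+r)+O(L/\Lambda)},\qquad p_2\le\tau^{-1}e^{-\tau^2/(1+r)+O(L/\Lambda)}.$$
The first bound follows from the bivariate normal density and $t^2+t'^2-2rtt'\ge(1-r)(t^2+t'^2)$. For the second, apply the Gaussian tail bound to the four signed sums of the two standardized projections, each of which has variance at most $2(1+r)$.

Since $1/(1+r)\ge\frac12+\frac{s^2}8$, equations (6) and (B1) yield
$$kp_2\le e^{-L}e^{-\tau^2s^2/8},\qquad\frac{d_2}{kdd'}\le\frac{e^{L+o(L)}}{\tau s}e^{-\tau^2s^2/8}.$$
We also have $\mathbb E\chi(F_1)\chi(F_1')\le(1-p)(1-p')(1+2p_2)$. Separating the terms of $f_Tf_T'$ with different and equal facet indices gives
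$$\mathbb Ef_Tf_T'\le e^{2kp_2}\Big[\frac1{(1-p)(1-p')}+\frac{d_2}{kdd'}\Big],\qquad\mathbb Ef_Df_D'\le e^{2kp_2}.$$
Because $\tau\le e^{2L}$, both are at most $1+e^{-\tau^2/4}+e^{L+o(L)}(\tau s)^{-1}e^{-\tau^2s^2/8}$.

Now set $(h,h')=(Z,Z')$. Given $Z$, there is an $(m-1)$-dimensional subspace orthogonal to $Z$ on which $Z'$ has covariance at least $\sigma^2I$. Anderson's inequality [13] says that translating a centered Gaussian cannot increase the probability of a centered ball. So the projection of $Z'$ onto this subspace has norm stochastically at least $\sigma\xi$, where $\xi^2$ is chi-squared with $m-1$ degrees of freedom. This norm is at most $s|Z'|$, and $|Z'|^2\le2R$ on the support of $\omega$.

With $a=\tau^2\sigma^2/(8R)\le1$, it follows that
$$\mathbb E\Big[\mathbf 1\{\omega(Z')>0\}\frac{e^{-\tau^2s^2/8}}s\Big]\le\frac{\sqrt{2R}}\sigma\,\mathbb E\frac{e^{-a\xi^2/2}}\xi=\frac{\sqrt{2R}\;\mathbb E\xi^{-1}}{\sigma(1+a)^{(m-2)/2}}\le\frac C\sigma e^{-c\tau^2\sigma^2}.$$
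For both measures, therefore,
$$\mathbb E_w\,\rho(Q)\le1+e^{-\tau^2/4}+\frac{e^{L+o(L)}}{\tau\sigma}e^{-c\tau^2\sigma^2}. \tag{B6}$$

### 4. Concentration at fixed overlap

Condition on $\big||w_i|^2-1\big|\le0.1$ for all $i$. The $w_i$ remain independent, and the excluded event has probability at most $e^{-R/1000}$. The conditional mean of $\rho$ thus obeys (B6) up to a factor $1+2e^{-R/1000}$. By (B2) and (B4), the total masses never exceed $e^{2L}R^2$, so their conditional means are at least $1-3e^{-50L}$.

Replace one vector $w_i$ by $\tilde w_i$. Each measure changes only on the four half-spaces $\{\pm w_i\cdot h\ge\tau-1\}$ and $\{\pm\tilde w_i\cdot h\ge\tau-1\}$. Each of these has the form $\{y\cdot h\ge|y|^2\}$ with $|y|^2\ge(\tau-1)^2/1.1$. On it, the Gaussian density obeys $\varphi(h)\le e^{-|y|^2/2}\varphi(h-y)$. By (B2) and (B4), the measure changes by at most $e^{O(L)-(\tau-1)^2/2.2}$ in total variation.

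If $\sigma\ge\sigma_0$, the same two equations give $\sup_h\int\Gamma_Q(h,h')\,\nu(dh')\le e^{O(L)}$, both before and after the replacement. Thus $\rho(Q)$ and the total mass each change by at most $e^{-0.4\tau^2}$.

McDiarmid's inequality [14] states that a function of $k$ independent variables, with differences bounded by $\Delta$, deviates from its mean by more than $u$ with probability at most $2e^{-2u^2/(k\Delta^2)}$. Since $k\le\tau e^{\tau^2/2}$,
$$\Pr\big(|\rho(Q)-\mathbb E\rho(Q)|>e^{-50L}\big)\le\exp(-e^{\tau^2/4}). \tag{B7}$$
The same bound holds for the total masses.

### 5. Uniformity in the overlap

Since (B7) is doubly exponential, a crude modulus of continuity suffices. Put $\zeta=\sigma_0/\sqrt2$. Consider pairs $(Q,J)$ in which $Q\succeq0$, $\|Q\|<1$, $\sigma(Q)\ge\sigma_0$, and $J$ is an $R\times3$ isometry with $I-Q\succeq\zeta^2JJ^\top$. Every such $Q$ admits a $J$, because $I-Q\succeq(I-Q^2)/2$.

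Write $(Z,Z')=(Y+\zeta Ju,\ Y'+\zeta Ju')$. Here $u,u'$ are independent standard Gaussian vectors in $\mathbb R^3$, and $(Y,Y')$ is an independent Gaussian pair with covariance
$$\Sigma=\begin{pmatrix}I-\zeta^2JJ^\top&Q\\Q&I-\zeta^2JJ^\top\end{pmatrix}\succeq0.$$
Then $\rho(Q)=\mathbb E\,\Psi(Y,J)\Psi(Y',J)$, where $\Psi(y,J)=\mathbb E_uf(y+\zeta Ju)$. By (B2) and (B3), $\Psi\le e^{O(R)}$.

The function $f_D$ is Lipschitz with constant $e^{O(R)}$. The density $f_T$ is a sum of $2k$ terms of the form $\delta(\pm w_i\cdot h+|h|^2/R-1-\tau)\,W(h)$, where $W$ and its Lipschitz constant are at most $e^{O(R)}$. At $h=y+\zeta Ju$, the argument of the delta function is $(\zeta^2/R)(|u-u_0|^2-b)$. Here $u_0$ and $b$ are polynomials in $(y,J)$ of bounded degree, with coefficients at most $e^{O(R)}$. The contribution of this term to $\Psi$ is
$$\frac{R\sqrt{b_+}}{2\zeta^2}\int_{S^2}V\big(u_0+\sqrt{b_+}\,\vartheta\big)\,d\vartheta,\qquad V(u)=W(y+\zeta Ju)\frac{e^{-|u|^2/2}}{(2\pi)^{3/2}}.$$
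In both cases, $\Psi$ is $\frac12$-Hölder in $(y,J)$ on $\{|y|\le\ell\}$, with constant $e^{O(R)}(1+\ell)^{O(1)}$.

Couple the pairs $(Y,Y')$ for different parameters through $\Sigma^{1/2}$, and use $\|\Sigma^{1/2}-\tilde\Sigma^{1/2}\|\le\|\Sigma-\tilde\Sigma\|^{1/2}$. This gives
$$|\rho(Q)-\rho(\tilde Q)|\le e^{O(R)}\big(\|Q-\tilde Q\|+\|J-\tilde J\|\big)^{1/4}.$$

The admissible pairs have an $e^{-R^2}$-net of size $e^{O(R^4)}$. Since $\tau^2\ge R^{1/3}$, we may take a union bound in (B7) over this net. Hence there is a realization for which both masses are at least $1-4e^{-50L}$ and $\rho(Q)\le\mathbb E\rho(Q)+2e^{-50L}$ for all admissible $Q$.

Normalize the two measures. Statement (i) follows from (B6) and $\tau^2\sigma_*^2=\Lambda^2L$. Statement (ii) follows from (B6) and $1/\tau\le\sigma_*$. Statement (iii) follows from (B5) and (B2). ∎

## Appendix C: Second moment calculation

We prove Theorem 1(a) by a weighted second moment [15] over orthonormal frames, as in [6]. Removing distractors preserves (1), and $\alpha_*=(1-o(1))R$ at $L=\frac14\log R$. It therefore suffices to treat $L\ge\frac14\log R$, for every $\eta$. In this range,
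$$\alpha L\le(1-\eta)R\Lambda,\qquad\alpha\le(1-\eta)R. \tag{C1}$$
Fix a large $R$, together with the body and measures of Proposition 4.

### 1. The planted readout

Draw $U$ uniformly among orthonormal frames. Independently draw $h_n\sim\nu_T$ for each target and $h_n\sim\nu_D$ for each distractor. Set $a_n=Uh_n+(I-UU^\top)g_n$, with independent standard Gaussian $g_n$, and call the resulting law of the readout $\mathbb P_1$. Call the Gaussian law $\mathbb P_0$.

The body $K$ is an intersection of $2k$ balls, so every boundary point is the unique maximizer on $K$ of some linear functional. The points $h_n$ are almost surely distinct. Hence (1) holds with $\mathbb P_1$-probability one, and it remains to show that $\mathbb P_1$ is close to $\mathbb P_0$.

For $0<t<1$, define $\mathbb P_t$ by replacing each $h_n$ with $\sqrt t\,h_n+\sqrt{1-t}\,z_n$, where the $z_n$ are independent standard Gaussian vectors. This law has a density, and
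$$\mathbb E_0\Big(\frac{d\mathbb P_t}{d\mathbb P_0}\Big)^2=\mathbb E_Q\big[\rho_T(tQ)^P\rho_D(tQ)^{M-P}\big], \tag{C2}$$
where $Q=U^\top U'$ is the overlap of two independent frames. For $N\ge2R$, the density of $Q$ on $\{\|Q\|<1\}$ is proportional to $e^{-(N-2R-1)G(Q)}$ [16], where
$$G(Q)=-\tfrac12\log\det(I-QQ^\top).$$

### 2. Reduction to positive overlaps

Write the singular value decomposition as $Q=O_1SO_2^\top$. We can realize $Z$ and $Z'$ as conditionally independent given a standard Gaussian vector, with cross-covariances $O_1S^{1/2}$ and $O_2S^{1/2}$ with that vector. The Cauchy–Schwarz inequality gives
$$\rho(Q)^2\le\rho(O_1SO_1^\top)\,\rho(O_2SO_2^\top).$$
Since $\sigma$ and $G$ depend only on singular values, it suffices to bound the integrand of (C2) for $Q\succeq0$.

For such $Q$, Mehler's Hermite expansion gives $\rho(tQ)=1+\sum_{j\ge2}c_jt^j$ with all $c_j\ge0$. The linear term vanishes because the measures are symmetric. In particular,
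$$0\le\rho(tQ)-1\le t^2(\rho(Q)-1). \tag{C3}$$

### 3. The integral over overlaps

*Case $\sigma\ge\sigma_*$.* Both correlations are at most $1+4\|Q\|^2e^{-30L}$. For $\|Q\|\ge\frac12$, this is immediate from (i). For smaller $Q$, apply (i) to $Q/(2\|Q\|)$ and use (C3). Since $\|Q\|^2\le2G(Q)$ and $8\beta e^{-30L}\le R^{-6}$, the integrand of (C2) is at most $\exp(R^{-6}NG(Q))$.

*Case $\sigma<\sigma_*$.* If $\sigma\ge\sigma_0$, then (ii), (C1) and $\log(1/\sigma_*)=(1-o(1))\Lambda$ give
$$\alpha\log\rho_T\le(1+o(1))\alpha L+\alpha\log\frac{\sigma_*}\sigma\le\Big(1-\frac{3\eta}4\Big)R\log\frac1\sigma.$$
If $\sigma<\sigma_0$, then (iii) gives $\log\rho_T\le(1+\eta/4)\log(1/\sigma)$, and the same final bound follows from (C1).

By (iii), the distractors contribute $\beta\log\rho_D\le R\le\frac\eta4R\log(1/\sigma)$. By the definition of $\sigma$,
$$G(Q)\ge(R-m+1)\log\frac1\sigma\ge\Big(1-\frac\eta4\Big)R\log\frac1\sigma.$$
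Since $1-\eta/2\le(1-\eta/4)^2$, the integrand is at most $\exp((1-\eta/4)NG(Q))$.

Now let $N\to\infty$. On the region $\sigma<\sigma_*$, the function $G$ is bounded away from zero, so this region contributes an exponentially small amount to (C2). The unique minimum of $G$ is at zero, where $G(Q)=\frac12\|Q\|_F^2+O(\|Q\|_F^4)$. Laplace's method gives
$$\limsup_{N\to\infty}\ \sup_{t<1}\ \mathbb E_0\Big(\frac{d\mathbb P_t}{d\mathbb P_0}\Big)^2\le(1-R^{-6})^{-R^2/2}\le1+R^{-4}.$$
By Cauchy–Schwarz, the total variation distance between $\mathbb P_t$ and $\mathbb P_0$ is at most $R^{-2}+o(1)$, uniformly in $t$. At fixed $N$, the law $\mathbb P_t$ converges weakly to $\mathbb P_1$ as $t\to1$. Total variation distance is lower semicontinuous under weak convergence, so the same bound holds for $\mathbb P_1$. Thus (1) holds with $\mathbb P_0$-probability at least $1-R^{-2}-o(1)$. ∎
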